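# Causal Bandits for Linear Structural Equation Models: The Limits of Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the dependence on the horizon $T$ can be improved for causal bandits in linear structural equation models (SEMs). The model is that of Varıcı et al. (2023). The graph is known, each node admits one soft intervention, and the noise is bounded, has an unknown law, and is unaffected by interventions. Existing guarantees for this model grow as $\sqrt T$. We show that one algorithm has regret bounded in $T$ on every instance, and we prove a lower bound on the level at which the regret can stop growing.

Let $\Delta$ be the reward gap, and let the noise have mass of order at least $x^\alpha$ within distance $x$ of each end of its support. For $\alpha\ge2$ and small $\Delta$, the optimal total regret on **every** graph is $\Gamma^\alpha\Delta^{1-\alpha}$, up to factors polynomial in the maximum in-degree $d$ and in $\log(1/\Delta)$. Here $\Gamma$ is an explicit graph parameter, which is of order $d^{L/2}$ on hierarchical graphs of depth $L$. On these graphs we also determine the optimal regret as a function of the horizon. It grows first as $\sqrt T$, then as $\log T$, and then stops. The logarithmic phase is absent for $\alpha\le2$, up to the same factors. For $\alpha>2$ it lasts for a time that is doubly exponential in $L$.

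## 1 Introduction

In a stochastic multi-armed bandit, exploration usually never ends. A finite sample from an inferior arm could also have come from a superior one, so the learner must keep returning to it, and its regret grows at least logarithmically (Lai and Robbins, 1985). Causal bandits (Lattimore et al., 2016) add structure to this problem. The arms are interventions on a directed acyclic graph (DAG), the reward is the value of one node, and all nodes are observed.

Varıcı et al. (2023) studied this problem for linear SEMs with soft interventions. Although $N$ nodes generate $2^N$ arms, their LinSEM-UCB algorithm has regret $\tilde{\mathcal O}(d^{L+1/2}\sqrt{NT})$. They also proved a minimax lower bound $\Omega(d^{L/2-2}\sqrt T)$. Their upper bound assumes bounded noise, whereas their lower bound uses Gaussian noise. This paper shows that the difference matters: with bounded noise, exploration can be finished. We find the price of finishing it.

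**Literature review.** Later work on linear causal bandits has concentrated on the coefficient of $\sqrt T$. Yan et al. (2024a,b) allow model fluctuations and reduce the upper bound to $\tilde{\mathcal O}(d^{L-1/2}\sqrt T)$. Yan et al. (2024c) treat general mechanisms and prove minimax lower bounds with Bernoulli noise. For unknown graphs, and with a different normalization of the weights, Yan and Tajer (2024) obtain leading terms $(cd)^{L-1/2}\sqrt T$ from above and $d^{L-3/2}\sqrt T$ from below. All of these upper bounds diverge with $T$.

Bounded regret is known in other settings. It is possible when the optimal mean is given (Bubeck et al., 2013), and when the mean of the optimal arm reveals that this arm is optimal (Lattimore and Munos, 2014). Neither condition holds here, since playing the optimal intervention reveals nothing about the weights of the mechanisms it does not use. Bounded support alone does not suffice either (Burnetas and Katehakis, 1996), even for uniform arms (Cowan and Katehakis, 2015). Garivier et al. (2019) describe the initial and logarithmic phases of the regret for unstructured bandits.

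It is classical that the ends of a support carry unusually precise information (Ibragimov and Has'minskii, 1981). Set-membership estimation is built on this fact (Bai et al., 1998; Li et al., 2024). The closest bandit result is due to Xu and Li (2026), who obtain $\mathcal O(\log T)$ regret for linear contextual bandits when a tight noise bound is known. **We assume no knowledge of the noise law or its support, and we obtain regret that does not grow with $T$.** Our bound depends on the gap, and Theorem 3 shows that it must.

**Motivation for using the noise range.** Consider two arms whose laws are shifts, by $\Delta$, of one bounded law. After sampling both, always play the arm whose smallest observation is larger. No observation of the better arm falls below that arm's left endpoint. The worse arm eventually produces an observation below this point and is never played again. Its expected number of plays is at most the reciprocal of the noise mass at distance less than $\Delta$ from the left endpoint. In a linear SEM, the two mechanisms of a node share one noise law in the same way.

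**Contributions.** We address the following question: **what is the smallest regret attainable in this model as the horizon grows, and how does it depend on the graph?**

- Theorem 1 gives an anytime algorithm with bounded expected regret on every instance. Its worst-case regret remains $\tilde{\mathcal O}(\sqrt T)$.
- Theorem 2 gives a lower bound on the limiting regret for every graph and every noise density that is positive on an interval. It holds even if the learner knows that density. For $\alpha\ge2$, the two theorems identify the rate $\Gamma^\alpha\Delta^{1-\alpha}$ on every graph.
- Theorem 3 gives a finite-horizon lower bound. On hierarchical graphs with weight vectors of norm at most one, it shows that after an initial period the optimal regret is
$$
\min\Big\{d^{L/2}\sqrt T,\ \ \frac{d^{L}}{\Delta}\log T,\ \ \Delta\Big(\frac{d^{L/2}}{\Delta}\Big)^{\max\{\alpha,2\}}\Big\},
$$
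up to factors polynomial in $d$ and $\log(1/\Delta)$. These factors do not depend on $T$.
- Proposition 1 shows that bounded regret is impossible for a learner that must also tolerate interventions that change the noise law.

**Key technical challenges.** Unlike in the two-arm example, the shift between two mechanisms depends on the parents' values, whose distribution the learner keeps changing. Moreover, the support of the noise can be estimated only from the inside, at an unknown rate. We estimate it from the rounds that least squares already predicts accurately, and we allow every candidate weight vector two violations of the estimate. This makes the error probabilities summable for every noise law.

For the lower bound, the relevant Kullback–Leibler divergences are infinite, so the usual change of measure gives nothing. In addition, an alternative that perturbs many nodes is refuted as soon as one of them yields an impossible value. We therefore choose the alternative after seeing the data, and perturb only the nodes that have not yielded such a value.

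**Organization.** Section 2 specifies the model, and Section 3 develops the estimators. Section 4 presents the algorithm and its regret. Section 5 presents the lower bounds and the resulting characterization, and Section 6 discusses what remains open. The main arguments appear in the text, and the remaining proofs are in the appendices.

## 2 Problem Setup

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_{\mathbf A}=\sqrt{x^\top\mathbf Ax}$. The letters $c$ and $C$ denote positive constants whose values may change from line to line. They depend only on the weight bound $m_B$ and, where it appears, the exponent $\alpha$.

**Graphical model.** The known DAG $\mathcal G$ has node set $\mathcal V=[N]$, with $N\ge2$, and reward node $N$. Nodes with no directed path to $N$ do not affect the reward, so we assume there are none. Node $i$ has parent set $\mathrm{Pa}(i)$. The maximum in-degree is $d$, the longest directed path has $L$ edges, and $D\triangleq d+1\le N$. The regressor of node $i$ is $Z_i\triangleq(1,X_{\mathrm{Pa}(i)})$.

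**Soft intervention model.** Node $i$ has an observational weight vector $\theta_i^0$ and an interventional weight vector $\theta_i^1$, both unknown. We call the first coordinate of a weight vector its intercept and the other coordinates its slopes. Under the intervention $a\subseteq\mathcal V$,
$$
X_i=\big\langle\theta_i^{\mathbb 1\{i\in a\}},Z_i\big\rangle+\epsilon_i,\qquad i\in[N].
$$
We retain the assumptions of Varıcı et al. (2023).

**Assumption 1.** The noise terms are independent across nodes and rounds, have mean zero, and are 1-sub-Gaussian. The unknown law of $\epsilon_i$ is the same in every round and under every intervention. For known constants $m_B,m\ge1$, we have $\|\theta_i^b\|\le m_B$ and $\|(1,X)\|\le m$.

In particular, the noise is bounded. Let $[l_i,u_i]$ be the smallest closed interval that contains the support of $\epsilon_i$. The *edge profile* of the noise is
$$
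p(x)\triangleq\min_{i\in[N]}\min\big\{\mathbb P(\epsilon_i\le l_i+x),\ \mathbb P(\epsilon_i\ge u_i-x)\big\}.
$$
It is nondecreasing, and $p(x)>0$ for every $x>0$. The learner knows none of $l_i$, $u_i$ and $p$.

The graph enters our results through the recursion
$$
\Gamma_i\triangleq1+m_B\Big(\sum_{j\in\mathrm{Pa}(i)}\Gamma_j^2\Big)^{1/2},\qquad\Gamma\triangleq\Gamma_N. \tag{1}
$$
These numbers increase along edges, and $\Gamma\ge2$. If $m_B=1$, then $\Gamma\le\sum_{\ell=0}^Ld^{\ell/2}$. Equality holds for the complete $d$-ary tree. It also holds for the *hierarchical graph*, which has $L$ layers of $d$ nodes followed by the reward node, with consecutive layers fully connected.

**Causal bandit model.** In round $t$ the learner chooses $a_t\subseteq\mathcal V$ and observes $X(t)$. Let $\mu_a$ be the mean of $X_N$ under $a$. Define $r(t)\triangleq\max_a\mu_a-\mu_{a_t}$ and $R(T)\triangleq\sum_{t\le T}r(t)$. An instance has *gap at least $\Delta$* if every suboptimal intervention loses at least $\Delta$ in mean reward.

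For $\alpha\ge1$, let $\mathcal I(\Delta,\alpha)$ be the class of instances on $\mathcal G$ that have gap at least $\Delta$ and satisfy
$$
|\epsilon_i|\le1\ \text{ for all } i,\qquad p(x)\ge(x/4)^\alpha\ \text{ for all }x\in(0,1].
$$
Uniform noise corresponds to $\alpha=1$ and triangular noise to $\alpha=2$. In this class, induction on (1) gives $|X_i|\le2m_B\Gamma_i$, so we take $m=2m_B\Gamma\sqrt{N+1}$. Define
$$
R^*_T\triangleq\inf_{\text{policies}}\ \sup_{\mathcal I(\Delta,\alpha)}\mathbb E[R(T)],\qquad R^*_\infty\triangleq\lim_{T\to\infty}R^*_T.
$$
The policy may depend on $T$, $\Delta$ and $\alpha$. The limit exists in $[0,\infty]$ because $R_T^*$ is nondecreasing.

## 3 Causal Bandits Methodology

**Reward modeling.** Given one weight vector per node, $\theta=(\theta_1,\dots,\theta_N)$, let $f(\theta)$ be the mean of $X_N$. Since the noise is centered, $f$ is a known polynomial in the weights (Varıcı et al., 2023, Lemma 1). The next lemma shows that $\Gamma$ controls how local prediction errors reach the reward.

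**Lemma 1.** There is a probability vector $\omega$ on $[N]$, depending only on $\mathcal G$ and $m_B$, with the following property. Let $X$ and $\tilde X$ be generated from the same noise by weights $\theta$ and $\tilde\theta$, where $\|\tilde\theta_i\|\le m_B$. Set $e_i=|\langle\tilde\theta_i-\theta_i,Z_i\rangle|$. Then
$$
|\tilde X_N-X_N|\le\Gamma\Big(\sum_i\omega_ie_i^2\Big)^{1/2}.
$$

*Proof.* Let $Y_i=|\tilde X_i-X_i|$. Since $\tilde X_i-X_i=\langle\tilde\theta_i-\theta_i,Z_i\rangle+\langle\tilde\theta_i,\tilde Z_i-Z_i\rangle$, we have
$$
Y_i\le e_i+m_B\Big(\sum_{j\in\mathrm{Pa}(i)}Y_j^2\Big)^{1/2}.
$$
We construct, in topological order, probability vectors $\omega^{(i)}$ such that $Y_i^2\le\Gamma_i^2\sum_k\omega^{(i)}_ke_k^2$. For a root, take the point mass at $i$. Otherwise, let $\bar\omega$ be the average of the parents' vectors with weights proportional to $\Gamma_j^2$, and let $Q=\sum_k\bar\omega_ke_k^2$. By (1) and the Cauchy–Schwarz inequality,
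$$
Y_i^2\le\big(e_i+(\Gamma_i-1)\sqrt Q\big)^2\le\Gamma_i\big(e_i^2+(\Gamma_i-1)Q\big).
$$
Hence we may let $\omega^{(i)}$ give weight $1/\Gamma_i$ to the point mass at $i$ and the remaining weight to $\bar\omega$. Take $\omega=\omega^{(N)}$. ∎

**Estimating the weight vectors.** Let $b_i(s)\triangleq\mathbb 1\{i\in a_s\}$. Before round $t$, compute the ridge estimates
$$
\mathbf V_i^b(t)\triangleq I+\sum_{s<t:\,b_i(s)=b}Z_i(s)Z_i(s)^\top,\qquad
\hat\theta_i^b(t)\triangleq\mathbf V_i^b(t)^{-1}\sum_{s<t:\,b_i(s)=b}Z_i(s)X_i(s).
$$
With $\beta_t\triangleq m_B+\sqrt{2\log(2Nt^2)+D\log(1+m^2t)}$, define
$$
\mathcal E_i^b(t)\triangleq\big\{\theta:\ \|\theta\|\le m_B,\ \|\theta-\hat\theta_i^b(t)\|_{\mathbf V_i^b(t)}\le\beta_t\big\}.
$$
We use the self-normalized bound of Abbasi-Yadkori et al. (2011); see also Lattimore and Szepesvári (2020, Theorem 20.5). For predictable regressors and conditionally 1-sub-Gaussian noise, it states that with probability at least $1-\delta$ the ridge estimate satisfies $\|\hat\theta-\theta\|_{\mathbf V}\le\|\theta\|+\sqrt{2\log(1/\delta)+\log\det\mathbf V}$. A union bound gives
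$$
\mathbb P\big(\theta_i^b\notin\mathcal E_i^b(t)\text{ for some }i,b\big)\le t^{-2}. \tag{2}
$$

The *leverage* of round $s$ at node $i$ is $w_i(s)\triangleq\|Z_i(s)\|_{\mathbf V_i^{b}(s)^{-1}}$, where $b=b_i(s)$. It is determined before $\epsilon_i(s)$ is drawn. The following counting form of the elliptical potential lemma is standard.

**Lemma 2.** For every node $i$ and every $\lambda\in(0,1]$, at most $16D\lambda^{-2}\log(2Dm/\lambda)$ rounds have $w_i(s)>\lambda$.

*Proof.* See Appendix A. ∎

**Estimating the noise range.** At time $t$, call a round $s<t$ *routine* for node $i$ if $w_i(s)\le t^{-1/8}$, and *novel* otherwise. If $t<16$, or if more than $\sqrt t$ rounds are novel, set $J_i(t)\triangleq\mathbb R$. Otherwise, compute the residuals $\hat\epsilon_i(s)=X_i(s)-\langle\hat\theta_i^{b_i(s)}(t),Z_i(s)\rangle$ and set
$$
J_i(t)\triangleq\Big[\min_{s\text{ routine}}\hat\epsilon_i(s)-\beta_tt^{-1/8},\ \ \max_{s\text{ routine}}\hat\epsilon_i(s)+\beta_tt^{-1/8}\Big].
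$$
This interval pools the data of both mechanisms. Through it, a frequently used mechanism helps to test a rarely used one.

Suppose that $J_i(t)\ne\mathbb R$ and that both true weight vectors of node $i$ lie in their sets $\mathcal E_i^b(t)$. Every routine round then satisfies $|\hat\epsilon_i(s)-\epsilon_i(s)|\le\beta_tw_i(s)\le\beta_tt^{-1/8}$, because the Gram matrices increase with time. Consequently,
$$
\{\epsilon_i(s):s\text{ routine}\}\ \subseteq\ J_i(t)\ \subseteq\ \big[l_i-2\beta_tt^{-1/8},\ u_i+2\beta_tt^{-1/8}\big]. \tag{3}
$$

## 4 LinSEM-Range Algorithm

**Algorithm details.** The algorithm applies the optimistic rule of LinSEM-UCB to smaller confidence sets. Let $\mathcal C_i^b(t)$ consist of those $\theta\in\mathcal E_i^b(t)$ for which
$$
X_i(s)-\langle\theta,Z_i(s)\rangle\in J_i(t)
$$
holds in all but at most two of the rounds $s<t$ with $b_i(s)=b$. This set is compact.

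> **Algorithm 1 (LinSEM-Range).** Input: $\mathcal G$, $m$, $m_B$. For $t=1,2,\dots$:
> 1. Compute $\mathcal C_i^b(t)$ for all $i\in[N]$ and $b\in\{0,1\}$.
> 2. If one of these sets is empty, set $a_t=\emptyset$. Otherwise, let $(a_t,\tilde\theta(t))$ maximize $f(\theta)$ over all $a\subseteq\mathcal V$ and all $\theta$ with $\theta_i\in\mathcal C_i^{\mathbb 1\{i\in a\}}(t)$ for every $i$.
> 3. Play $a_t$ and observe $X(t)$.

**Regret analysis.** Let $\mathcal H_t$ be the event that $\theta_i^b\in\mathcal C_i^b(t)$ for all $i$ and $b$. The range test rarely rejects the true weights, whatever the noise law.

**Lemma 3.** $\sum_{t\ge1}\mathbb P(\mathcal H_t^{\rm c})\le CN$.

*Proof.* See Appendix A. ∎

Define the prediction error of the optimistic model at node $i$ by
$$
e_i(t)\triangleq\mathbb 1_{\mathcal H_t}\,\big|\big\langle\tilde\theta_i(t)-\theta_i^{b_i(t)},Z_i(t)\big\rangle\big|\ \le\ 2m_Bm.
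$$
The main step is to show that errors of any given size occur only finitely often. Counting errors by size follows Russo and Van Roy (2013). The volume potential is borrowed from contextual search (Cohen et al., 2020; Lobel et al., 2018).

**Lemma 4.** Let $x\in(0,1]$ and $\Lambda_x\triangleq\log(2mN/x)$. For every node $i$ and every $T\ge16$,
$$
\sum_{t\le T}\mathbb P(e_i(t)>x)\le\frac{CD^2\Lambda_x^2}{x^2}\,\log T\,\log\log T, \tag{4}
$$
$$
\sum_{t=1}^\infty\mathbb P(e_i(t)>x)\le CD^2\Lambda_x^2\Big(\frac1{x^2}+\frac1{p(x/(8D))}\Big). \tag{5}
$$

*Proof.* **Step 1: The ellipsoids.** We have $e_i(t)\le2\beta_tw_i(t)$. By Lemma 2, the number of rounds $t\le T$ with $e_i(t)>x$ is at most
$$
64D\beta_T^2x^{-2}\log(4Dm\beta_T/x). \tag{6}
$$
Since $\beta_T^2\le CD\log(mNT)$ and $D\le N$, this proves (4).

Set $\eta=x/(8D)$ and $t_\eta=\lceil(2mN/\eta)^{C}\rceil$. If this exponent is large enough, every $t>t_\eta$ satisfies
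$$
t\ge16,\qquad16Dt^{1/4}\log(2Dmt^{1/8})\le\sqrt t,\qquad2\beta_tt^{-1/8}\le\eta.
$$
By (6), the rounds up to $t_\eta$ contribute at most $CD^2\Lambda_x^2/x^2$ to (5). For $t>t_\eta$, Lemma 2 shows that $J_i(t)\ne\mathbb R$. Hence (3) gives $J_i(t)\subseteq[l_i-\eta,u_i+\eta]$ on $\mathcal H_t$.

**Step 2: Restoring convexity.** For the analysis only, give each round an independent color $\chi_s$, uniform on $\{1,2,3\}$. For each mechanism $b$ and color $k$, let $K_{b,k}(t)$ be the set of vectors $v$ with $\|v\|\le2m_B$ such that
$$
\epsilon_i(s)-\langle v,Z_i(s)\rangle\in[l_i-\eta,u_i+\eta]\quad\text{for all }s<t\text{ with }b_i(s)=b,\ \chi_s=k.
$$
These six sets are convex, shrink with $t$, and always contain the ball of radius $\eta/m$ about the origin. The potential $\sum_{b,k}\log\mathrm{vol}\,K_{b,k}(t)$ is therefore nonincreasing, and its total decrease is at most $6D\log(2m_Bm/\eta)$.

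Suppose that $t>t_\eta$ and $e_i(t)>x$. Put $b=b_i(t)$ and $\tilde v=\tilde\theta_i(t)-\theta_i^b$. The vector $\tilde\theta_i(t)$ violates the range test in at most two rounds, so some color $k$ appears in neither of them. Then $K\triangleq K_{b,k}(t)$ contains both $0$ and $\tilde v$. The values of $\langle\cdot,Z_i(t)\rangle$ on $K$ thus fill an interval of length greater than $x$.

**Step 3: Cutting the volume.** Suppose a linear functional has a range of length $W$ on a convex body of dimension $n$. Under the uniform distribution on the body, its density is at most $n/W$. This holds because the body contains the two cones that join any cross-section to a maximizer and a minimizer of the functional.

It follows that the slab $|\langle v,Z_i(t)\rangle|\le2\eta$ contains at most a fraction $4\eta D/x=1/2$ of $K$. One of the two regions $\langle v,Z_i(t)\rangle>2\eta$ and $\langle v,Z_i(t)\rangle<-2\eta$ therefore contains at least a quarter of $K$. If $\chi_t=k$, round $t$ removes the first region when $\epsilon_i(t)\le l_i+\eta$, and the second when $\epsilon_i(t)\ge u_i-\eta$.

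The event $\{e_i(t)>x\}$, the color $k$ and the larger region are determined by the past and $Z_i(t)$. The pair $(\chi_t,\epsilon_i(t))$ is independent of these. Hence, in each such round, the potential drops by at least $\log(4/3)$ with conditional probability at least $p(\eta)/3$. Taking expectations,
$$
\sum_{t>t_\eta}\mathbb P(e_i(t)>x)\le\frac{18D\log(2m_Bm/\eta)}{p(\eta)\log(4/3)}.
$$
Together with Step 1, this proves (5). ∎

**Theorem 1.** Let Assumption 1 hold. For any $\Delta>0$, define
$$
\delta\triangleq\min\Big\{1,\frac{\Delta}{8\Gamma}\Big\},\qquad\Lambda\triangleq\log\frac{2mN}\delta,\qquad\Phi\triangleq\sup_{\delta\le x\le1}\frac{x^2}{p(x/(8D))}<\infty.
$$
For every $T\ge16$, LinSEM-Range satisfies
$$
\mathbb E\sum_{t\le T}r(t)\,\mathbb 1\{r(t)\ge\Delta\}\ \le\ CD^2\Lambda^3\Big(\frac{\Gamma^2}\Delta+mN\Gamma\Big)\min\{\log T\log\log T,\ \Phi\}.
$$
In particular, $\sup_T\mathbb E[R(T)]<\infty$ on every instance.

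*Proof.* Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before round $t$. On $\mathcal H_t$, optimism gives $r(t)\le f(\tilde\theta(t))-\mu_{a_t}$. Apply Lemma 1, separate the event that some $e_i(t)$ exceeds 1, and use Jensen's inequality. This gives $r(t)\le\Gamma\sqrt{Q_t}+B_t$, where
$$
Q_t=\sum_i\omega_i\,\mathbb E_t\big[e_i(t)^2\mathbb 1\{e_i(t)\le1\}\big],\qquad B_t=2m_Bm\Gamma\sum_i\mathbb P_t(e_i(t)>1).
$$
Let $\mathcal X=\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$. Every $e\in[0,1]$ satisfies $e^2\le4\delta^2+4\sum_{x\in\mathcal X}x^2\mathbb 1\{e>x\}$. Therefore
$$
Q_t\le4\delta^2+4Q_t',\qquad\text{where}\quad Q_t'=\sum_i\omega_i\sum_{x\in\mathcal X}x^2\,\mathbb P_t(e_i(t)>x).
$$

Suppose that $\mathcal H_t$ holds and $r(t)\ge\Delta$. Either $r(t)\le2B_t$, or
$$
r(t)^2\le4\Gamma^2Q_t\le\Delta^2/4+16\Gamma^2Q_t'.
$$
In the second case, $r(t)\le32\Gamma^2Q_t'/\Delta$. When $\mathcal H_t$ fails, we use $r(t)\le2m$ and Lemma 3. Since $1\in\mathcal X$, the quantity to be bounded is at most
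$$
CmN+\Big(\frac{32\Gamma^2}\Delta+4m_BmN\Gamma\Big)\max_i\sum_{x\in\mathcal X}x^2\sum_{t\le T}\mathbb P(e_i(t)>x).
$$
Now apply Lemma 4, using $|\mathcal X|\le C\Lambda$, $\Lambda_x\le\Lambda$ and $\Phi\ge1$. For the last claim, note that there are finitely many interventions, so every instance has gap at least $\Delta$ for some $\Delta>0$. ∎

**Remark 1.** The rounds with $r(t)<\Delta$ contribute at most $T\Delta$. Taking $\Delta=D\Gamma/\sqrt T$ gives $\mathbb E[R(T)]=\tilde{\mathcal O}(d\,\Gamma\sqrt T+d^2mN\Gamma)$ uniformly over instances. Bounded regret on each instance is thus compatible with the worst-case rate $\sqrt T$. No eigenvalue condition on the parents' second moments is needed.

## 5 Lower Bounds

Throughout this section, the graph $\mathcal G$ is arbitrary and
$$
0<\Delta\le\Delta_0\triangleq\frac1{16\,\Gamma N^{3/2}}.
$$

**A general class of instances.** Let $\rho=\sqrt{L/(L+1)}$ and $\nu=1/(2\sqrt{L+1})$. Give the edge $j\to i$ the weight
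$$
h_{ji}\triangleq\rho\,m_B\,\Gamma_j\Big(\sum_{k\in\mathrm{Pa}(i)}\Gamma_k^2\Big)^{-1/2}.
$$
For $j<N$, let $g_j$ be the total effect of node $j$ on the reward. This is the sum, over the directed paths from $j$ to $N$, of the product of the edge weights. Write $g=(g_1,\dots,g_{N-1})$ and $\gamma\triangleq\|g\|$.

For $y^0,y^1\in[-\nu/2,\nu/2]^{N-1}$, the instance $I(y^0,y^1)$ has the following weights. Its noise laws will be specified separately.

| Node | Observational (intercept, slopes) | Interventional (intercept, slopes) |
|---|---|---|
| $j<N$ | $(\nu+y_j^0,\ h_{\cdot j})$ | $(-\nu+y_j^1,\ h_{\cdot j})$ |
| $N$ | $(0,\ h_{\cdot N})$ | $(-\Delta,\ -h_{\cdot N})$ |

Every weight vector has squared norm at most $4\nu^2+\rho^2m_B^2\le m_B^2$. Intervening on the reward node reverses all total effects. As a result, the two best interventions differ at every node.

**Lemma 5.** We have $\Gamma/4\le\|g\|_1\le\Gamma$ and $\gamma\ge1/\sqrt2$. In $I(y^0,y^1)$, every intervention other than $\emptyset$ and $\mathcal V$ is worse than one of these two by at least $\Delta$, and
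$$
\mu_\emptyset-\mu_{\mathcal V}=\Delta+\langle g,\,y^0+y^1\rangle. \tag{7}
$$

*Proof.* Let $S_i$ be the sum of the weight products of all paths ending at $i$, including the empty path. Then $S_i=1+\sum_jh_{ji}S_j$. If $\rho$ were 1, induction on (1) would give $S_i=\Gamma_i$. Each path has at most $L$ edges, and $\rho^L\ge e^{-1/2}>1/2$. Hence $(\Gamma-1)/2\le\|g\|_1\le\Gamma-1$, and the first claim follows from $\Gamma\ge2$. Also, $\gamma\ge\|h_{\cdot N}\|=\rho m_B\ge1/\sqrt2$.

Since $h_{ji}\ge\rho\Gamma_j/\Gamma_i$, multiplying along one path gives $g_j\ge1/(2\Gamma)$. Let $\nu_j(a)$ denote the intercept of node $j$ under $a$. The mean reward is $\sum_jg_j\nu_j(a)$ if $N\notin a$, and $-\Delta-\sum_jg_j\nu_j(a)$ if $N\in a$. The best intervention is $\emptyset$ in the first group and $\mathcal V$ in the second. Every other member of a group loses at least $\nu/(2\Gamma)\ge\Delta$. Subtracting the two means gives (7). ∎

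Our main lower bound concerns the level at which the regret can stop growing.

**Theorem 2.** Let $F$ be a zero-mean law whose density $\varphi$ is positive on an interval $(l,u)\subseteq[-1,1]$ and zero elsewhere. Write $q(x)\triangleq F([u-x,u])$. There is a finite family of instances on $\mathcal G$, each with gap at least $\Delta$ and noise law $F$ at every node, that contains an instance $I_0$ with the following property. If a sequence of policies, one for each horizon, has expected regret $o(T)$ on every member of the family, then on $I_0$
$$
\liminf_{T\to\infty}\mathbb E[R(T)]\ \ge\ \frac{\Delta}{2\,q(16\Delta/\Gamma)}.
$$

*Sketch of the proof.* A learner that explores a bounded number of times can dismiss an alternative only if the data make it impossible. A small shift at a node becomes impossible only after an extreme noise value is seen at that node. This must happen at nodes that carry half of the total effect. Otherwise, shifting the remaining nodes would change the optimal intervention.

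*Proof.* **Step 1: The family.** Let $z=16\Delta/\Gamma$, which is at most $\nu/4$. Call a set $S\subseteq[N-1]$ *heavy* if $\sum_{j\in S}g_j\ge\|g\|_1/2$. The family consists of $I_0=I(0,0)$ and the instances $I_S=I(0,-z\mathbf 1_S)$ for heavy $S$.

By Lemma 5, $\emptyset$ is the unique optimal intervention in $I_0$. In $I_S$, we have $\mu_\emptyset-\mu_{\mathcal V}\le\Delta-z\Gamma/8=-\Delta$. All these instances thus have gap at least $\Delta$. Let $M$ be the number of rounds $t\le T$ with $a_t\ne\emptyset$. Then
$$
\mathbb E_0[R(T)]\ge\Delta\,\mathbb E_0[M],\qquad\mathbb P_S(M\le n)\le\frac{\mathbb E_S[R(T)]}{\Delta(T-n)}\to0\quad\text{for each fixed }n. \tag{8}
$$
We may assume that $\liminf_T\mathbb E_0[M]$ is finite, and we pass to a subsequence of horizons that attains it.

**Step 2: Every heavy alternative must be refuted.** For $j<N$, let $\xi_j(t)$ be the residual of node $j$ computed with the weights of $I_0$. Under $I_0$, it equals $\epsilon_j(t)$. Under $I_S$, it has density $\varphi(\cdot+z)$ when $j\in S\cap a_t$. All other conditional laws, including those of the policy, agree in the two instances. Thus, for every event $A$,
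$$
\mathbb P_S(A)\ge\mathbb E_0[\mathcal L_S\mathbb 1_A],\qquad\text{where}\quad\mathcal L_S=\prod_{t\le T}\ \prod_{j\in S\cap a_t}\frac{\varphi(\xi_j(t)+z)}{\varphi(\xi_j(t))}.
$$

Call node $j<N$ *exposed* if $\xi_j(t)\ge u-z$ in some round $t\le T$ with $j\in a_t$. Let $U$ be the set of unexposed nodes. On the event $\{U=S\}$, every factor of $\mathcal L_S$ is positive, $\mathbb P_0$-almost surely. For $\kappa\in(0,1)$, define
$$
\vartheta(\kappa)=\mathbb P_{\epsilon\sim F}\big(0<\varphi(\epsilon+z)/\varphi(\epsilon)<\kappa\big),
$$
which tends to zero as $\kappa\to0$. Each intervention is chosen before the noise of its round is drawn. So the probability that some factor lies in $(0,\kappa)$ is at most $N\vartheta(\kappa)\mathbb E_0[M]$.

If no factor lies in $(0,\kappa)$, and if $U=S$ and $M\le n$, then $\mathcal L_S\ge\kappa^{Nn}$. Together with Markov's inequality, this gives
$$
\mathbb P_0(U=S)\le\frac{\mathbb E_0[M]}n+N\vartheta(\kappa)\,\mathbb E_0[M]+\kappa^{-Nn}\,\mathbb P_S(M\le n).
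$$
Let $T\to\infty$ and use (8). Then let $n\to\infty$ and $\kappa\to0$. There are finitely many heavy sets, so $\mathbb P_0(U\text{ is heavy})\to0$.

**Step 3: The cost of exposure.** When $U$ is not heavy, the exposed nodes carry more than half of $\|g\|_1$. Each node is exposed with probability at most $q(z)\mathbb E_0[M]$. Therefore
$$
\big(\tfrac12-o(1)\big)\|g\|_1\ \le\ \mathbb E_0\Big[\sum_{j\text{ exposed}}g_j\Big]\ \le\ \|g\|_1\,q(z)\,\mathbb E_0[M].
$$
Combining this with (8) completes the proof. ∎

**Remark 2.** The edge profile cannot be removed from Theorem 1. Let $F$ be a mixture of the uniform laws on $[-\frac12,\frac12]$ and $[-1,1]$, and let the weight of the second law tend to zero. The graph, the weights, the gap and $m$ stay fixed, and the noise variance stays at least $1/12$. Yet the bound in Theorem 2 tends to infinity.

Next, we show how long the regret must keep growing. For $G>0$, define
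$$
\psi_T(G)\triangleq\min\Big\{G\sqrt T,\ \ \frac{G^2}\Delta\log\Big(e+\frac{T\Delta^2}{G^2}\Big),\ \ \Delta\Big(\frac G\Delta\Big)^{\max\{\alpha,2\}}\Big\}.
$$

**Theorem 3.** For every $\alpha\ge1$ and every $T\ge\Gamma^2/\Delta_0^2$, we have $R_T^*\ge c\,\psi_T(\gamma)$.

*Sketch of the proof.* Tilting the noise densities changes the means of the nodes without changing the supports of the observations. Since the intervention on the reward node changes its slopes, the optimal intervention depends on these means. Learning them costs $\gamma^2/\Delta$ even when the edges are sharp. For $\alpha>2$, we also compare two instances with shifted interventional intercepts. Until an extreme noise value appears, their log-likelihood ratio grows no faster than it would for Gaussian noise. This forces the logarithmic phase. Appendix B gives the proof.

The three theorems combine into the following characterization.

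**Corollary 1.** Let $\mathcal G$ be any graph, and let $\Delta\le\Delta_0$.

(a) For $\alpha\ge2$,
$$
c\,\frac{\Gamma^\alpha}{\Delta^{\alpha-1}}\ \le\ R^*_\infty\ \le\ C\,d^{\alpha+2}\log^3(1/\Delta)\,\frac{\Gamma^\alpha}{\Delta^{\alpha-1}}.
$$

(b) For $\alpha\ge1$ and $T\ge\Gamma^2/\Delta_0^2$,
$$
c\,(\gamma/\Gamma)^{\max\{\alpha,2\}}\,\psi_T(\Gamma)\ \le\ R_T^*\ \le\ C\,d^{\alpha+2}\log^5(1/\Delta)\,\psi_T(\Gamma).
$$
On every graph, $\Gamma/\gamma\le4\sqrt N$. On the hierarchical graph with $m_B=1$ and $d\ge2$, we have $d^{L/2}\le\Gamma\le3.5\,d^{L/2}$ and $\Gamma/\gamma\le7\sqrt d$.

LinSEM-Range attains both upper bounds without knowing $T$, $\Delta$ or $\alpha$.

*Proof.* See Appendix C. ∎

For $\alpha>2$, the logarithmic term of $\psi_T(\Gamma)$ reaches the constant term when $\log T$ is of order $(\Gamma/\Delta)^{\alpha-2}$. On hierarchical graphs, this horizon is doubly exponential in $L$.

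Finally, we show that every learner with bounded regret must rely on the invariance of the noise law.

**Proposition 1.** Let $I_0=I(0,0)$ have noise uniform on $[-\frac12,\frac12]$. There is an instance $I'$ that satisfies Assumption 1, except that intervening on a node may change its noise law, for which the following holds. If a learner has expected regret $\mathcal O(T^{\varrho})$ on both instances for some $\varrho<1$, then
$$
\mathbb E_0[R(T)]\ge(1-\varrho-o(1))\,\frac{\gamma^2}{96\,\Delta}\log T.
$$

*Proof.* See Appendix B. ∎

## 6 Discussion

**Background.** In the study of linear causal bandits, bounded and intervention-independent noise has served as a convenience for the analysis. Together, these two conditions make it possible to rule out a wrong model with finitely many samples.

**Contributions.** The $\sqrt T$ guarantees for this model can be improved to a constant on every instance. For $\alpha\ge2$, the best worst-case constant on each graph is $\Gamma^\alpha\Delta^{1-\alpha}$, up to factors polynomial in $d$ and $\log(1/\Delta)$. On trees and hierarchical graphs, the long-run price of depth is therefore $d^{\alpha L/2}$, with an exponent set by the noise.

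**Future directions.** Our bounds leave a polynomial factor in $d$ undetermined. For finite horizons, and for $\alpha<2$, they leave a polynomial factor in $N$ on general graphs, and the correct graph parameter in those cases may be smaller than $\Gamma$. We have not optimized the numerical constants. Like LinSEM-UCB, Algorithm 1 solves a nonconvex problem in each round, so the results concern statistical limits only.

## A Proofs of the Auxiliary Lemmas

**Proof of Lemma 2.** Fix a mechanism $b$, and consider the first $k$ of its rounds with leverage above $\lambda$. Build a regularized Gram matrix from these rounds alone. At each time it is dominated by $\mathbf V_i^b$, so each of the $k$ updates multiplies its determinant by at least $1+\lambda^2$. The final determinant is at most $(1+km^2)^D$.

Hence $k\le A\log(1+km^2)$, where $A=2D/\lambda^2$. Since $\log(1+y)\le\sqrt y$, we get $k\le A^2m^2$. Substituting this back,
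$$
k\le A\log(1+A^2m^4)\le8D\lambda^{-2}\log(2Dm/\lambda).
$$
Summing over the two mechanisms proves the lemma. ∎

**Proof of Lemma 3.** Fix $t\ge16$ and a node $i$, and set $\pi=t^{-7/8}$. Choose quantiles $l'$ and $u'$ such that
$$
\mathbb P(\epsilon_i<l')\le\pi\le\mathbb P(\epsilon_i\le l'),\qquad\mathbb P(\epsilon_i>u')\le\pi\le\mathbb P(\epsilon_i\ge u').
$$
For this fixed $t$, whether round $s$ is routine is decided before $\epsilon_i(s)$ is drawn. By optional skipping, the noise values of the successive routine rounds, extended by fresh independent copies, are i.i.d. with the law of $\epsilon_i$. The same holds for the novel rounds. Consider two events.

1. The first $\lceil t/2\rceil$ routine values include one that is at most $l'$ and one that is at least $u'$. This fails with probability at most $2(1-\pi)^{t/2}\le2\exp(-t^{1/8}/2)$.
2. At most two of the first $\lfloor\sqrt t\rfloor$ novel values lie outside $[l',u']$. This fails with probability at most $(2\pi\sqrt t)^3/6\le2t^{-9/8}$.

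Suppose that both events occur and that $\theta_i^b\in\mathcal E_i^b(t)$ for both $b$. If $J_i(t)=\mathbb R$, the true weights pass the range test. Otherwise, there are at most $\sqrt t$ novel rounds and at least $t-1-\sqrt t\ge t/2$ routine rounds. By (3), the interval $J_i(t)$ contains every routine noise value, and hence contains $[l',u']$. So at most two noise values lie outside $J_i(t)$, and the true weights pass the test in this case too. Using (2),
$$
\mathbb P(\mathcal H_t^{\rm c})\le t^{-2}+2N\exp(-t^{1/8}/2)+2Nt^{-9/8}.
$$
Summing over $t\ge16$, and adding at most 15 for the earlier rounds, proves the lemma. ∎

## B Proofs of Theorem 3 and Proposition 1

We use the Bretagnolle–Huber inequality, which states that $\mathbb P(A)+\mathbb Q(A^{\rm c})\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb Q))$ for every event $A$. We also use $\mathrm{KL}\le\chi^2$. Define
$$
\zeta\triangleq\frac{2\Delta}{\gamma^2}\,g,\qquad\sigma\triangleq\|\zeta\|=\frac{2\Delta}\gamma.
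$$
Then $\langle g,\zeta\rangle=2\Delta$. Lemma 5 and $\Delta\le\Delta_0\le\nu/32$ give $\sigma\le\nu/8<1/12$. As before, $M$ counts the rounds with $a_t\ne\emptyset$.

Let $F_\alpha$ be the law with density $\varphi(x)\propto(1-x^2)^{\alpha-1}$ on $(-1,1)$. Its normalizing constant is at least $1/2$. For $x\in(0,1]$, it follows that
$$
(x/4)^\alpha\le\frac{x^\alpha}{2\alpha}\le F_\alpha([1-x,1])\le Cx^\alpha. \tag{9}
$$
By symmetry, $F_\alpha$ satisfies the noise conditions of $\mathcal I(\Delta,\alpha)$.

**Proof of Theorem 3.** Suppose first that $T<\gamma^2/\Delta^2$. Then $\Delta'=\gamma/\sqrt T$ lies in $(\Delta,\Delta_0]$, because $\gamma\le\Gamma$. Since $\mathcal I(\Delta',\alpha)\subseteq\mathcal I(\Delta,\alpha)$, Step 1 below, applied with $\Delta'$, gives $R_T^*\ge c\gamma\sqrt T$. We may therefore assume that $T\ge\gamma^2/\Delta^2$.

**Step 1: Show that $R_T^*\ge c\gamma^2/\Delta$.** We follow the round-by-round testing argument of Bubeck et al. (2013, Theorem 5). Let $I_0=I(0,0)$ have noise uniform on $[-\frac12,\frac12]$. Let $I_1=I(-\zeta/2,-\zeta/2)$ have noise $\epsilon_j=\xi_j+\zeta_j/2$ for $j<N$, where $\xi_j$ has density $1-6\zeta_jx$ on $[-\frac12,\frac12]$. The reward node keeps its uniform noise.

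The variable $\xi_j$ has mean $-\zeta_j/2$ and density at least $1/2$. So the noise is centered, and $p(x)\ge x/2$ on $(0,1]$. By (7), $\mu_\emptyset-\mu_{\mathcal V}$ equals $\Delta$ in $I_0$ and $-\Delta$ in $I_1$. Both instances belong to $\mathcal I(\Delta,\alpha)$.

In both instances, node $j<N$ obeys $X_j=\pm\nu+\langle h_{\cdot j},X_{\mathrm{Pa}(j)}\rangle+\xi_j$, and only the law of $\xi_j$ differs. Under any intervention, one round therefore contributes at most $\sum_j3\zeta_j^2=12\Delta^2/\gamma^2$ to $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. For $t\le\lceil\gamma^2/\Delta^2\rceil$, this gives
$$
\mathbb P_0(a_t\ne\emptyset)+\mathbb P_1(a_t=\emptyset)\ge\tfrac12e^{-12}.
$$
Each of these mistakes costs at least $\Delta$. Summing over $t$ proves the claim, and with it the theorem for $\alpha\le2$.

**Step 2: Truncated likelihood ratios for $\alpha>2$.** Now let $I_0=I(0,0)$ and $I_1=I(0,-\zeta)$, both with noise law $F_\alpha$ at every node. Again $\mu_\emptyset-\mu_{\mathcal V}=\pm\Delta$. Define
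$$
\ell_j(x)=\log\frac{\varphi(x)}{\varphi(x+\zeta_j)}\ \text{ if }x\le1-2\zeta_j,\qquad\ell_j(x)=0\ \text{ otherwise.}
$$
Write $A=\zeta_j/(1-x)$ and $B=\zeta_j/(1+x)$. If $A\le1/2$, then $\ell_j=-(\alpha-1)[\log(1-A)+\log(1+B)]$. If $A>1/2$, then $\ell_j=0$ and $x>0$, so $A\ge B$. In both cases,
$$
\ell_j\le(\alpha-1)(A-B+A^2+B^2),\qquad|\ell_j|\le(\alpha-1)(2A+B).
$$
Under $F_\alpha$, symmetry gives $\mathbb E[A]=\mathbb E[B]$. Because $\alpha>2$, we also have $\mathbb E[A^2]=\mathbb E[B^2]\le C\zeta_j^2$. Hence
$$
\mathbb E[\ell_j]\le C\zeta_j^2,\qquad\mathbb E[\ell_j^2]\le C\zeta_j^2. \tag{10}
$$

**Step 3: Change of measure.** Let $\tau=T\sigma^2\ge4$ and $n=\mathbb E_0[M]$. Note that $\log\tau\ge\log(e+T\Delta^2/\gamma^2)$. Let $c_0$ be a small constant. If $n>c_0\min\{\sigma^{-2}\log\tau,\ \sigma^{-\alpha}\}$, then $\mathbb E_0[R(T)]\ge\Delta n\ge c\,\psi_T(\gamma)$, as required. So assume the reverse inequality.

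Let $\xi_j(t)$ be the residuals computed with the weights of $I_0$, and set
$$
W=\sum_{t\le T}\ \sum_{j\in a_t\setminus\{N\}}\ell_j(\xi_j(t)).
$$
By (10), under $\mathbb P_0$ this is the sum of a predictable part that is at most $C\sigma^2M$ and a martingale with second moment at most $C\sigma^2n$. For small enough $c_0$, each of the following events fails with probability at most $1/8$.

1. $M\le8n$, by Markov's inequality.
2. The martingale part is at most $\sqrt{8C\sigma^2n}$, by Chebyshev's inequality.
3. No residual appearing in $W$ exceeds $1-2\zeta_j$. By (9), this fails with probability at most $Cn\sum_j\zeta_j^\alpha\le Cn\sigma^\alpha\le Cc_0$.

On the intersection of these events, the likelihood ratio of $I_1$ to $I_0$ equals $e^{-W}$. There, for small enough $c_0$,
$$
W\le C(1+\sigma^2n)\le C+\tfrac12\log\tau,\qquad M\le8c_0T\,\frac{\log\tau}\tau\le\frac T2.
$$
It follows that $\mathbb P_1(M\le T/2)\ge c\,\tau^{-1/2}$. Therefore
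$$
\mathbb E_1[R(T)]\ \ge\ c\,T\Delta\,\tau^{-1/2}\ =\ c\,\Delta\sigma^{-2}\sqrt\tau\ \ge\ c\,\Delta\sigma^{-2}\log\tau\ \ge\ c\,\psi_T(\gamma).\qquad∎
$$

**Proof of Proposition 1.** Let $I'$ have the weights of $I(0,-\zeta)$. When a node $j<N$ is intervened on, let its noise be $\xi_j+\zeta_j$, where $\xi_j$ has density $1-12\zeta_jx\ge1/2$ on $[-\frac12,\frac12]$. This noise is centered. In all other cases, the noise is uniform as in $I_0$. By (7), playing $\emptyset$ loses $\Delta$ in $I'$.

A round with $a_t=\emptyset$ contributes nothing to $\mathrm{KL}(\mathbb P_0\|\mathbb P')$. Any other round contributes at most $24\sigma^2=96\Delta^2/\gamma^2$. Apply the Bretagnolle–Huber inequality to the event $\{M>T/2\}$, and use $\Delta\,\mathbb E_0[M]\le\mathbb E_0[R(T)]$. This gives
$$
\mathbb E_0[R(T)]+\mathbb E'[R(T)]\ \ge\ \frac{T\Delta}4\exp\Big(-\frac{96\Delta}{\gamma^2}\,\mathbb E_0[R(T)]\Big).
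$$
The left side is $\mathcal O(T^\varrho)$. Taking logarithms proves the claim. ∎

## C Proof of Corollary 1

**Lower bounds.** For (a), we may assume that $R_\infty^*<\infty$. For each $T$, take a policy whose worst-case regret is within $1/T$ of $R_T^*$. The family of Theorem 2 with $F=F_\alpha$ lies in $\mathcal I(\Delta,\alpha)$, so these policies have bounded regret on it. Theorem 2 and (9) give $R_\infty^*\ge c\Delta(\Gamma/\Delta)^\alpha$.

For (b), comparing the three terms of $\psi_T$ shows that $\psi_T(\Gamma)\le(\Gamma/\gamma)^{\max\{\alpha,2\}}\psi_T(\gamma)$. Now apply Theorem 3. On every graph, $\gamma\ge\|g\|_1/\sqrt N\ge\Gamma/(4\sqrt N)$.

On the hierarchical graph with $m_B=1$ and $d\ge2$, we have $\Gamma=\sum_{\ell\le L}d^{\ell/2}\le3.5\,d^{L/2}$. Every edge has weight $\rho/\sqrt d$, and each of the $d$ roots has $d^{L-1}$ paths to the reward. Thus each root has $g_j\ge\frac12d^{L/2-1}$, and $\gamma\ge\frac12d^{(L-1)/2}$.

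**Upper bounds.** For $m=2m_B\Gamma\sqrt{N+1}$ and $\Delta\le\Delta_0$, the quantities in Theorem 1 satisfy
$$
mN\Gamma\le C\,\frac{\Gamma^2}\Delta,\qquad\Lambda\le C\log\frac1\Delta,\qquad\Phi\le\bar\Phi\triangleq(32D)^\alpha\Big(\frac{8\Gamma}\Delta\Big)^{\max\{\alpha-2,\,0\}}.
$$
This proves (a).

For (b), suppose first that $T\ge\Gamma^2/\Delta^2$. Then the second term of $\psi_T(\Gamma)$ is at most twice the first. Moreover,
$$
\min\{\log T\log\log T,\ \bar\Phi\}\le\log\bar\Phi\cdot\min\{\log T,\ \bar\Phi\}.
$$
Here $\log\bar\Phi\le C\log(1/\Delta)$ and $\log T\le C\log(1/\Delta)\log(e+T\Delta^2/\Gamma^2)$. Theorem 1 now gives the claim.

If $T<\Gamma^2/\Delta^2$, then $\psi_T(\Gamma)=\Gamma\sqrt T$ and $\log T\le C\log(1/\Delta)$. Apply Theorem 1 with $\Delta'=\Gamma/\sqrt T\in(\Delta,\Delta_0]$. The rounds with $r(t)<\Delta'$ add at most $T\Delta'=\Gamma\sqrt T$. ∎

## References

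- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- E.-W. Bai, H. Cho, and R. Tempo. Convergence properties of the membership set. *Automatica*, 1998.
- S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.
- M. C. Cohen, I. Lobel, and R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.
- W. Cowan and M. N. Katehakis. An asymptotically optimal policy for uniform bandits of unknown support. arXiv:1505.01918, 2015.
- A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
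- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- F. Lattimore, T. Lattimore, and M. D. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.
- T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman. Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis. *ICML*, 2024.
- I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 2018.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- B. Varıcı, K. Shanmugam, P. Sattigeri, and A. Tajer. Causal bandits for linear structural equation models. *Journal of Machine Learning Research*, 2023. arXiv:2208.12764.
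- H. Xu and Y. Li. Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022, 2026.
- Z. Yan, A. Mukherjee, B. Varıcı, and A. Tajer. Robust causal bandits for linear models. *IEEE Journal on Selected Areas in Information Theory*, 2024a. arXiv:2310.19794.
- Z. Yan, A. Mukherjee, B. Varıcı, and A. Tajer. Improved bound for robust causal bandits with linear models. arXiv:2405.07795, 2024b.
- Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, and A. Tajer. Causal bandits with general causal models and interventions. *AISTATS*, 2024c. arXiv:2403.00233.
- Z. Yan and A. Tajer. Linear causal bandits: Unknown graph and soft interventions. *NeurIPS*, 2024. arXiv:2411.02383.
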